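# On the Program Complexity of ATL and ATL\* Module Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Module checking asks whether an open system meets a specification however its environment restricts its own choices. For a fixed ATL or ATL\* formula, the problem has been reported to be in PTIME. We show that, when the set of actions is part of the input, it is always in coNP and can be coNP-complete, already with two system agents.

Our main result classifies the individual formulas of a large fragment, the *polarized* formulas. This fragment contains every formula that uses the CTL\* quantifiers freely and all other coalitions positively. For each polarized ATL\* formula, module checking is coNP-complete or solvable in time $n^{O(\log n)}$, and an algorithm tells which case applies. The time bound is polynomial for *strictly* polarized formulas, which never quantify universally over all the system agents. If agents must have independent sets of available actions, the same holds provided that the positively occurring proper coalitions pairwise share a system agent.

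Under the Exponential Time Hypothesis, neither polarization nor this proviso can be dropped from the polynomial dichotomy: we give fixed ATL formulas whose module-checking problem is equivalent to monotone duality.

## 1 Introduction

*Model checking* tests whether the computation tree of a system satisfies a temporal formula. When the system is open, some branches of this tree depend on an environment, which may never take them. *Module checking*, due to Kupferman and Vardi [19], therefore requires the formula to hold in every tree that remains after the environment has disabled some of its choices. For CTL and CTL\* this is much harder than model checking, yet for a fixed formula it is in PTIME. This *program complexity* is the relevant measure when systems are large and specifications are short.

Jamroga and Murano [16] extended module checking to multi-agent systems and to the logics ATL and ATL\* [1]. Bozzelli and Murano [3] proved that it is EXPTIME-complete for ATL and 3EXPTIME-complete for ATL\*. They also state that the program complexity is PTIME for both logics, and the statement is repeated in [4].

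That statement is correct if the set of actions is a constant, which bounds the branching of the system. For unbounded branching, which modules and the inputs of ATL model checking normally have, the argument has a gap. The tree automaton built in [3] has polynomially many states, but one direction for each state of the system, and so possibly exponentially many transitions. The emptiness bound applied to it counts only states. The gap does not affect the combined complexity.

In this paper the actions are part of the input, and we prove the following.

- The program complexity of ATL and ATL\* module checking is coNP-complete (Theorems 1 and 2).
- Each polarized ATL\* formula has a coNP-complete or a quasi-polynomial module-checking problem. Each strictly polarized formula has a coNP-complete or a polynomial one. Both classifications are effective (Theorem 3). There is no restriction on temporal operators or nesting. On structures with independent actions, we also assume that the positive proper coalitions pairwise overlap.
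- Two simple ATL formulas outside these hypotheses give problems equivalent to monotone duality. Under the Exponential Time Hypothesis (ETH), they are neither in PTIME nor coNP-hard (Theorem 4).

The difficulty in the classification is that a hard step of the underlying game need not make the formula hard. It may be masked by another subformula, or matter only when it recurs along infinite plays. We therefore do not analyse formulas directly. We define an efficiently solvable relaxation of the game. We then show that a *single* structure on which the relaxation errs can be inflated into a reduction from a gap version of hypergraph colouring.

**Related work.** Laroussinie, Markey and Oreiby [20] showed that ATL model checking becomes hard with many agents and succinct transition tables. Here the agents are fixed and the tables are explicit. For the much richer Strategy Logic, hardness in the size of the model was, to our knowledge, first observed by Gardy [11].

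Dichotomies between NP-completeness and quasi-polynomial time were introduced for list partitions and full constraint satisfaction problems [9, 8]. Shrinking a constant fraction of the lists in each round, as in Lemma 4, is an idea from that work. Our refutations adapt decision-tree rank [6] and the search for tree-like resolution proofs [2, 18]. Our inflation is related to Schewe's widening of models [23] and Pauly's construction of games [22], and its source of hardness is a theorem of Guruswami and Lee [15]. The link between determined game forms and duality is due to Gurvich [14].

## 2 Preliminaries

Fix finite sets $AP$ of propositions and $Ag$ of agents, with $env\in Ag$. The set $N=Ag\setminus\{env\}$ of *system agents* contains at least the agents $1$ and $2$.

### 2.1 Concurrent game structures

A *concurrent game structure* (CGS) is a tuple $G=\langle S,s_0,Ac,Lab,\tau\rangle$. Here $Lab:S\to 2^{AP}$, and $\tau$ is a partial function from $S\times Ac^{Ag}$ to $S$, defined for at least one decision at each state. A finite CGS is given by its full transition table, and $|G|$ is its size. We write $Succ(s)$ for the set of successors of $s$.

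For $A\subseteq Ag$, a decision in $Ac^A$ is *available* at $s$ if it extends to a full decision on which $\tau(s,\cdot)$ is defined. The set of states reached by these extensions is an *$A$-outcome* at $s$.

A CGS is *independent* if, at each state, the full decisions on which $\tau$ is defined form a product of one action set per agent. The structures of [1] are independent, while the definition in [3] does not require this. We treat both classes.

A state is *controlled* by an agent if the other agents have just one available joint decision. A CGS is *turn-based* if each state is controlled by some agent. A *system state* is one where $env$ has just one available action. A CGS is *open* if all its other states, the *environment states*, are controlled by $env$.

In our constructions, agents that are not mentioned have one available action, and a *sink* is a state with a single, looping transition.

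### 2.2 The logics ATL\* and ATL

ATL\* formulas are given by
$$\varphi::=\mathtt{true}\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi .$$
The formula $\langle\!\langle A\rangle\!\rangle\psi$ holds at a state if $A$ has a perfect-recall strategy, choosing available decisions, all of whose plays from that state satisfy $\psi$. Its dual is $[\![A]\!]\psi=\neg\langle\!\langle A\rangle\!\rangle\neg\psi$. In ATL, each temporal operator directly follows a quantifier. CTL\* uses only the coalitions $\emptyset$ and $Ag$. Our specifications are state formulas.

A coalition $A$ is *positive* (resp. *negative*) in $\varphi$ if $\langle\!\langle A\rangle\!\rangle$ occurs under an even (resp. odd) number of negations. It may be both. Its *system part* is $A\cap N$, and it is *proper* if $\emptyset\ne A\cap N\ne N$.

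**Definition 1.** A formula is:

- *polarized* if there are no positive proper $A$ and negative proper $B$ with $A\cap N\subseteq B$;
- *strictly polarized* if, in addition, no positive coalition has system part $\emptyset$ and no negative coalition has system part $N$;
- *cooperative* if any two positive proper coalitions share a system agent.

In particular, every formula without negative proper coalitions is polarized.

### 2.3 Module checking

Unwind an open CGS $G$ into the tree of its state histories. A *strategy tree* is obtained by keeping all children of each system node and a nonempty set of children of each environment node. Decisions leading to removed children become undefined. We write $G\models^r\varphi$ if every strategy tree satisfies $\varphi$.

For a fixed $\varphi$, the problem $\mathrm{MC}(\varphi)$ is to decide whether $G\models^r\varphi$ for a given finite open CGS $G$. Its restriction to independent structures is $\mathrm{MC}^{ind}(\varphi)$.

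## 3 Decision procedures

This section proves the following upper bounds and then introduces the relaxation.

**Theorem 1.** *For every ATL\* state formula $\varphi$, $\mathrm{MC}(\varphi)$ is in coNP. It is in PTIME (a) for a fixed set of actions, (b) on turn-based structures, and (c) if $\varphi$ has no positive proper coalition.*

### 3.1 From ATL\* to parity games

A *constraint* over a finite set $Q$ is a triple $(\Box,A,Y)$ or $(\Diamond,A,Y)$ with $A\subseteq Ag$ and $Y\subseteq Q$. A map $c$ from the successors of a state to $Q$ satisfies:

- $(\Box,A,Y)$ if $c(e)\subseteq Y$ for some $A$-outcome $e$;
- $(\Diamond,A,Y)$ if $c(e)\cap Y\ne\emptyset$ for every $A$-outcome $e$.

An *automaton* has a finite set $Q$ of states and a set $Q_0$ of initial states. Each $q\in Q$ has a label $lab(q)\subseteq AP$, a priority, and a set $Con(q)$ of constraints.

A *run* maps the nodes of a tree to $Q$ and the root into $Q_0$. A node mapped to $q$ must have label $lab(q)$, and the map on its children must satisfy $Con(q)$. The run is *accepting* if on each path the highest priority seen infinitely often is even.

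The next lemma follows the standard approach (compare [3, 23]), but keeps track of polarities.

**Lemma 1.** *From $\varphi$ one can compute an automaton accepting exactly the trees that satisfy $\neg\varphi$. Its $\Diamond$-constraints use only coalitions positive in $\varphi$. Its $\Box$-constraints use only $\emptyset$ and coalitions negative in $\varphi$.*

*Proof.* Push the negations of $\neg\varphi$ down to the propositions. Positive quantifiers of $\varphi$ become $[\![A]\!]$, and negative ones become $\langle\!\langle A\rangle\!\rangle$. Let $Sub$ be the set of quantified subformulas of the result.

The path formula $\psi$ of each $\beta\in Sub$ is an LTL formula over $AP\cup Sub$, monotone in $Sub$. Let $D_\beta$ be a deterministic parity word automaton for it whose initial state $\iota$ is never re-entered.

An *annotation* gives each node $\nu$ a set $\ell(\nu)\subseteq Sub$ and a set $o(\nu)$ of pairs $(\beta,d)$, where $d$ is a state of $D_\beta$. Write $d^\nu$ for the successor of $d$ on the letter $Lab(\nu)\cup\ell(\nu)$. We require:

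1. The letter of the root satisfies $\neg\varphi$, read propositionally.
2. If $\beta\in\ell(\nu)$, then $(\beta,\iota)\in o(\nu)$.
3. Let $(\beta,d)\in o(\nu)$. If $\beta=\langle\!\langle A\rangle\!\rangle\psi$, some $A$-outcome at $\nu$ consists of children carrying $(\beta,d^\nu)$. If $\beta=[\![A]\!]\psi$, every $A$-outcome contains such a child.
4. Every *thread* satisfies the parity condition of its automaton. A thread is a sequence of pairs $(\beta,d_i)\in o(\nu_i)$ along an infinite path $\nu_0\nu_1\dots$, with $d_{i+1}=d_i^{\nu_i}$.

Suppose an annotation exists. We show by induction on $\beta$ that $\beta\in\ell(\nu)$ implies that $\beta$ holds at $\nu$. If $\beta=\langle\!\langle A\rangle\!\rangle\psi$, conditions 2 and 3 give a strategy all of whose plays carry a thread starting in $\iota$. If $\beta=[\![A]\!]\psi$, they give one such play against each strategy of $A$. These plays satisfy $\psi$ by condition 4, monotonicity and induction. By condition 1, the tree satisfies $\neg\varphi$.

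Conversely, let the tree satisfy $\neg\varphi$, and let $\ell(\nu)$ consist of the subformulas true at $\nu$. For $\beta$ with coalition $A$, consider the parity game on pairs $(\nu,d)$, where $d$ is the state of $D_\beta$ after reading $\nu$. One player picks an $A$-outcome and the other picks a child in it. The *verifier* wants $D_\beta$ to accept. She is the first player if $\beta=\langle\!\langle A\rangle\!\rangle\psi$ and the second otherwise.

By positional determinacy [7], one positional strategy of the verifier wins from all $(\nu,\iota^\nu)$ with $\beta\in\ell(\nu)$. Put $(\beta,\iota)$ in $o(\nu)$ for these $\nu$. Put $(\beta,d)$ in $o(\nu')$ whenever a play of this strategy from one of these positions goes from some $(\nu,d)$ to the child $\nu'$. Since $\iota$ is never re-entered, every thread follows the strategy. So conditions 1–4 hold.

Finally, a deterministic parity automaton $D$ can check condition 4 along each path. Take as states the tuples consisting of a label, values of $\ell$ and $o$ obeying condition 2, and a state of $D$. Condition 1 and the initial state of $D$ define $Q_0$. Condition 3 is a set of constraints of the required kinds, and one more constraint $(\Box,\emptyset,Y)$ updates the state of $D$. ∎

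Fix this automaton and let $m=|Q|$. We may assume $m\ge2$.

The game $\Gamma(G)$ is played by *Automaton* and *Pathfinder* on the positions $(s,q)\in S\times Q$. The initial positions are those in $\{s_0\}\times Q_0$. If $lab(q)\neq Lab(s)$, there is no move at $(s,q)$. Otherwise a *move* is a map $c:V\to Q$ satisfying $Con(q)$. Here $V=Succ(s)$ at a system state, and $V$ is any nonempty set of retained successors at an environment state.

Automaton picks a move $c$, Pathfinder picks $v\in V$, and play continues at $(v,c(v))$. Automaton loses if she has no move, and infinite plays are decided by the priorities. A winning strategy for her is precisely a strategy tree with an accepting run. Hence
$$G\not\models^r\varphi\iff\text{Automaton wins }\Gamma(G)\text{ from some initial position.}$$

At a system state, outcomes depend only on system parts. Moreover, $(\Box,N,Y)$ is equivalent there to $(\Diamond,\emptyset,Y)$, and $(\Diamond,N,Y)$ to $(\Box,\emptyset,Y)$. So we always write the constraints at system states with $A\subsetneq N$. By Lemma 1:

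> **(∗)** In a $\Diamond$-constraint (resp. $\Box$-constraint), $A$ is empty or is the system part of a positive (resp. negative) proper coalition. If $\varphi$ is strictly polarized, there is no constraint $(\Diamond,\emptyset,Y)$.

### 3.2 Upper bounds

*Proof of Theorem 1.* If Automaton wins, she has a positional winning strategy. It has polynomial size and can be checked in polynomial time. This gives membership in coNP.

Let $Pre(Z)$ be the set of positions with a move that forces the next position into $Z$. Automaton's winning region is a nested fixpoint of $Pre$, with one fixpoint per priority [7]. So polynomially many evaluations of $Pre$ suffice.

At an environment state, each constraint says that all retained successors, or some retained successor, are mapped into $Y$. It is thus enough to try the moves that retain at most $|Con(q)|+1$ successors.

At a system state in case (a), there are boundedly many moves. In cases (b) and (c), try all choices of one outcome for each $\Box$-constraint. Each $\Diamond$-constraint concerns either all successors or some successor, and we try all witnesses for those of the second kind. What remains is a separate condition on each successor. ∎

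### 3.3 A relaxed game

Fix a position $(s,q)$ where $s$ is a system state. Its *clauses* are the pairs $(e,Y)$ such that $(\Diamond,A,Y)\in Con(q)$ and $e$ is an $A$-outcome at $s$.

A *list assignment* $L$ gives each $v\in Succ(s)$ a nonempty set $L(v)\subseteq Q$. It is:

- *admissible* if $lab(q)=Lab(s)$ and each $(\Box,A,Y)\in Con(q)$ has an $A$-outcome $e$ with $L(v)\subseteq Y$ for all $v\in e$;
- *dead* if some clause $(e,Y)$ has $L(v)\cap Y=\emptyset$ for all $v\in e$.

Shrinking lists preserves both properties. The moves are exactly the admissible assignments of singletons that are not dead.

**Definition 2.** The *$r$-refutable* assignments are defined inductively.

- A dead assignment is $r$-refutable for every $r\ge0$.
- Let $r\geq1$, and split some $L(v)$ into nonempty parts $X$ and $X'$. If $L[v\mapsto X]$ is $(r-1)$-refutable and $L[v\mapsto X']$ is $r$-refutable, then $L$ is $r$-refutable.

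An assignment that is not $r$-refutable is *$r$-alive*.

By induction on derivations, refutability is preserved by increasing $r$ and by shrinking lists. For shrinking, use the corresponding premise if the new list of $v$ lies inside $X$ or $X'$, and split it otherwise.

For $r\ge1$, define $cl_r(L)$ by repeating the following step, in a fixed order, for as long as possible: if $\emptyset\neq X\subsetneq L(v)$ and $L[v\mapsto X]$ is $(r-1)$-refutable, remove $X$ from $L(v)$. Each step preserves $r$-refutability in both directions. Consequently:

> **(†)** $L$ is $r$-alive iff $cl_r(L)$ is $r$-alive iff $cl_r(L)$ is not dead. Properly shrinking one list of $cl_r(L)$ always gives an $(r-1)$-alive assignment.

The game $\Gamma_r(G)$ differs from $\Gamma(G)$ only at system states. There Automaton picks an admissible $r$-alive assignment $L$, and Pathfinder picks any $(v,q')$ with $q'\in L(v)$.

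**Lemma 2.** *The game $\Gamma_r(G)$ can be solved in time $|G|^{O(r+1)}$. If $G\not\models^r\varphi$, then Automaton wins it from some initial position.*

*Proof.* By (†), testing $r$-aliveness takes polynomially many tests of $(r-1)$-aliveness. To evaluate $Pre(Z)$ at a system state, try all choices of outcomes for the $\Box$-constraints. For each choice, it suffices to test the largest assignment compatible with that choice and with $Z$, if there is one.

For the second claim, an assignment of singletons is refutable only if it is dead. So every move of $\Gamma(G)$ is allowed in $\Gamma_r(G)$. ∎

## 4 coNP-hardness of ATL module checking

**Theorem 2.** *Module checking against the fixed formula*
$$\langle\!\langle 1,env\rangle\!\rangle\mathsf F p\ \vee\ \langle\!\langle 1,env\rangle\!\rangle\mathsf F p'$$
*is coNP-complete, even on independent structures with two system agents.*

*Proof.* Two-colourability of 3-uniform hypergraphs is NP-complete [21]. Given such a hypergraph, let agent 1 choose an edge at the initial state, while agent 2 chooses a number $i\in\{1,2,3\}$. The next state is the $i$-th vertex of that edge. Each vertex is an environment state with two successors, a sink labelled $p$ and a sink labelled $p'$. All other labels are empty.

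A strategy tree violates the formula iff every edge has a vertex at which the $p$-sink is removed and a vertex at which the $p'$-sink is removed. No vertex can lose both. So such a tree exists iff the hypergraph is two-colourable. ∎

**Remark 1.** Hardness persists when distinct decisions at a state always lead to distinct states. It is therefore not caused by hiding actions from the environment.

To see this, take a CNF in which each variable occurs twice positively and once negatively, in distinct clauses. Satisfiability remains NP-hard, by the construction in [24]. Agent 1 picks a variable $x$ and agent 2 a clause $C$, leading to the state $(x,C)$. This state has an unlabelled sink as a successor. If $x$ occurs in $C$, it is an environment state that also has a $p$-sink as a successor.

Label the two positive occurrences of each variable by $a$ and by $b$ respectively, and its negative occurrence by both. With $\eta=\langle\!\langle\emptyset\rangle\!\rangle\mathsf Xp$, consider
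$$\langle\!\langle1\rangle\!\rangle\mathsf X(a\to\eta)\ \vee\ \langle\!\langle1\rangle\!\rangle\mathsf X(b\to\eta)\ \vee\ \langle\!\langle2\rangle\!\rangle\mathsf X\neg\eta .$$
This formula is violated iff the occurrences satisfying $\eta$ are consistent and meet every clause.

## 5 Classification of the polarized formulas

We now prove the main result.

**Theorem 3.** *Let $\varphi$ be a polarized ATL\* state formula. One of the following holds, and one can compute from $\varphi$ a case that does.*

1. *$\mathrm{MC}(\varphi)$ is coNP-complete.*
2. *$\mathrm{MC}(\varphi)$ is solvable in time $|G|^{O(\log|G|)}$, and in polynomial time if $\varphi$ is strictly polarized.*

*If $\varphi$ is also cooperative, the same statement holds for $\mathrm{MC}^{ind}(\varphi)$.*

Fix a polarized $\varphi$. The two cases are separated by the existence of an obstruction. This is a structure that satisfies $\varphi$ reactively, but on which Automaton has a well-behaved winning strategy with lists.

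**Definition 3.** An *obstruction* consists of a finite open CGS $G$, two sets $Z^-,Z^+$ of positions, and the following sets for $v\in Succ(s)$:

- $R_{s,q}(v)\subseteq Q$, for $(s,q)\in Z^-$;
- $L_{s,q}(v)\subseteq Q$, for $(s,q)\in Z^+$.

For fixed $s$ and $v$, these sets form the *profile* of $v$ at $s$. We view it as a pair of binary relations on $Q$. There is an *$R$-arc* from $(s,q)$ to $(v,q')$ if $q'\in R_{s,q}(v)$, and *$L$-arcs* are defined likewise. We require:

1. $Z^-$ contains every initial position, and $Z^+$ contains at least one. The $R$-arcs stay in $Z^-$, and their infinite paths are won by Pathfinder. The $L$-arcs stay in $Z^+$, and their infinite paths are won by Automaton.
2. Every move $c$ of $\Gamma(G)$ at $(s,q)\in Z^-$ has $c(v)\in R_{s,q}(v)$ for some $v$.
3. Let $(s,q)\in Z^+$. At a system state, $L_{s,q}$ is an admissible list assignment. At an environment state, it describes a move $c$: it is $\{c(v)\}$ on retained successors and empty elsewhere.
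4. Each system state $s$ has a set $U_s\subseteq Succ(s)$ and a partition of $Succ(s)$ into *blocks*. The members of a block have equal profiles, and each block is declared *rigid* or *wide*. Moreover:
   - (a) A rigid block is a single successor, outside $U_s$, all of whose lists $L_{s,q}(v)$ are singletons.
   - (b) If $\varphi$ is strictly polarized, then $U_s=\emptyset$. Otherwise each wide block has exactly $m$ members in $U_s$.
   - (c) For every clause $(e,Y)$ of a position $(s,q)\in Z^+$, either $L_{s,q}(v)\subseteq Y$ for some $v\in e\cap U_s$, or $L_{s,q}(v)\cap Y\ne\emptyset$ for some $v\in e\setminus U_s$.

### 5.1 From an obstruction to hardness

We use the following result of Guruswami and Lee [15]. *For every $m\ge2$, it is NP-hard to distinguish between the following two cases for a $2m$-uniform hypergraph.*

- *Yes: some colouring with $m$ colours makes every edge contain all the colours.*
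- *No: every colouring with $m$ colours has a monochromatic edge.*

**Lemma 3.** *If an obstruction exists, then $\mathrm{MC}(\varphi)$ is coNP-hard. If an independent obstruction exists and $\varphi$ is cooperative, then $\mathrm{MC}^{ind}(\varphi)$ is coNP-hard.*

*Proof.* Fix an obstruction on $G$. Let $\mathcal W$ be the family of subsets of $N$ that contain the system part of a positive proper coalition. By (∗) and polarization, at system states the $\Box$-constraints have $A\notin\mathcal W$, and the $\Diamond$-constraints have $A\in\mathcal W$ or $A=\emptyset$.

Let $H=(W,E)$ be a hypergraph without isolated vertices. Order $W$ and fix $w_0\in W$.

**Construction of $G_H$.** The states are the pairs $(s,w)\in S\times W$, labelled $Lab(s)$, and the initial state is $(s_0,w_0)$. Transitions from $(s,w)$ do not depend on $w$. At an environment state they are those of $s$, with each target $v$ replaced by $(v,w_0)$.

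Let $s$ be a system state. Choose a representative of each block, and write $\bar v$ for the representative of the block of $v$. A *proposal* $P$ assigns to each $v\in Succ(s)$ a set $P(v)\subseteq W$, which must be:

- $\{w_0\}$, if $v$ is rigid;
- any singleton, if $v\in U_s$;
- any edge of $H$, otherwise.

Put $P[v]=\{\bar v\}\times P(v)$. Put $C[v]=\{(v,w_0)\}$ if $v$ is rigid, and $C[v]=\{\bar v\}\times W$ otherwise. Every element of $C[v]$ lies in $P[v]$ for some proposal $P$.

At $(s,w)$, each system agent plays an action of $G$, a proposal, and a number modulo $|W|$. The environment keeps its single action. A proposal is *elected* if the set of agents making it belongs to $\mathcal W$.

The transition is undefined if the underlying transition of $G$ is undefined, or if two different proposals are elected. Otherwise let $v$ be the underlying successor. The *target set* is $P[v]$ if $P$ is elected, and $C[v]$ if no proposal is elected. Let $J\in\{0,\dots,|W|-1\}$ be the sum of the numbers played. The next state is the element of the target set with index $J$, taken modulo the size of that set.

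Since $G$ is fixed, $G_H$ is an open CGS computable in time polynomial in $|H|$. If $\varphi$ is cooperative, any two members of $\mathcal W$ intersect, so two proposals are never elected. In that case $G_H$ is independent whenever $G$ is.

**Outcomes in $G_H$.** Let $A\subsetneq N$. Call the $A$-outcomes at $s$ *old* and those at $(s,w)$ *new*.

(O1) *Each new outcome contains $\bigcup_{v\in e}P[v]$ for some old outcome $e$ and some proposal $P$.*

Indeed, extend the decision of $A$ to a full decision with a defined transition. Let $e$ be the outcome of the underlying actions of $A$. Let $P$ be the elected proposal, or any proposal if none is elected. Keep all proposals fixed, and vary the underlying actions and the numbers of the agents outside $A$. This reaches all of $P[v]$ for every $v\in e$.

(O2) *If $A\notin\mathcal W$, each new outcome equals $\bigcup_{v\in e}C[v]$ for some old outcome $e$.*

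Take $e$ as before. To reach $x\in C[v]$, let all agents outside $A$ make one proposal $P$ with $x\in P[v]$. Any other proposal is made by a subset of $A$, so it is not elected. The target set therefore contains $x$.

(O3) *For each old outcome $e$ and each proposal $P$, some new outcome is contained in $\bigcup_{v\in e}C[v]$, and even in $\bigcup_{v\in e}P[v]$ if $A\in\mathcal W$.*

Let $A$ play a decision with outcome $e$ and unanimously propose $P$. This decision is available, because the other agents may propose $P$ too.

**Yes case.** Let $\chi:W\to Q$ make every edge contain all colours. Let $(s,q)\in Z^+$, where $s$ is a system state, and write $L=L_{s,q}$. Define a map $c'$ on the successors of $(s,w)$ as follows. A rigid successor gets the only element of its list. On the set $\{\bar v\}\times W$ of a wide block, use $\chi$ followed by a surjection from $Q$ onto $L(\bar v)$.

The $\Box$-constraints hold by admissibility and (O3). For a constraint $(\Diamond,A,Y)$, take a new outcome, and take $e$ and $P$ from (O1). Let $v\in e$ be given by condition 4(c). If $v\in U_s$, then $c'(P[v])\subseteq L(v)\subseteq Y$. If $v\notin U_s$, then $c'(P[v])=L(v)$, which meets $Y$. So $c'$ is a move.

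At environment states, Automaton copies the moves of condition 3. All resulting plays project to paths of $L$-arcs. So she wins, and $G_H\not\models^r\varphi$.

**No case.** Let $(s,q)\in Z^-$, and let $c'$ be a move at $((s,w),q)$. We show that Pathfinder has a reply projecting to an $R$-arc. At an environment state this is condition 2.

At a system state, choose a proposal $P$ such that $c'$ is constant on every $P[v]$. This is possible because every colouring of $W$ by $Q$ has a monochromatic edge. If $\varphi$ is not strictly polarized, each wide block has $m$ members $u\in U_s$. Choose their singletons $P[u]$ so that they exhibit all the values of $c'$ on $C[u]$.

Let $c(v)$ be the value of $c'$ on $P[v]$. Then $c$ is a move at $(s,q)$:

- The $\Box$-constraints pass from $c'$ to $c$ by (O2).
- The $\Diamond$-constraints with $A\in\mathcal W$ pass from $c'$ to $c$ by (O3).
- Constraints $(\Diamond,\emptyset,Y)$ occur only if $\varphi$ is not strictly polarized, and then $c$ and $c'$ have the same image.

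By condition 2, $c(v)\in R_{s,q}(v)=R_{s,q}(\bar v)$ for some $v$. Pathfinder picks any element of $P[v]$. In this way he wins from every initial position, so $G_H\models^r\varphi$. ∎

### 5.2 From an error of the relaxation to an obstruction

Define the constants
$$t=8^{m^2},\qquad k=tm,\qquad K=m2^m,\qquad \varepsilon=\frac1{2k^2K}.$$
Put $r(G)=0$ if $\varphi$ is strictly polarized, and otherwise
$$r(G)=\big\lceil kt\,(1+\varepsilon^{-1}\ln|S|)\big\rceil+k+1 .$$

**Lemma 4.** *If $G\models^r\varphi$ and Automaton wins $\Gamma_{r(G)}(G)$ from some initial position, then $G$ carries an obstruction.*

*Proof.* Let $Z^-$ be Pathfinder's winning region in $\Gamma(G)$, and fix a positional winning strategy on it. Let $R_{s,q}(v)$ consist of the values $c(v)$ over all moves $c$ at $(s,q)$ that this strategy answers with $v$.

Let $Z^+$ be Automaton's winning region in $\Gamma_{r(G)}(G)$, and take the lists $L_{s,q}$ from a positional winning strategy. Conditions 1–3 hold. They continue to hold if the lists at system states are replaced by nonempty subsets.

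If $\varphi$ is strictly polarized, make each successor a wide block and put $U_s=\emptyset$. Condition 4(c) then says that the assignments are not dead, which is true.

Otherwise, fix a system state $s$ and write $L_q=L_{s,q}$. We shrink these assignments in rounds.

**Classes.** The *class* of a successor consists of its original profile and its current lists. There are at most $t$ classes. One class is *above* another if it has the same original profile and its lists include those of the other. A class is *maximal* if it is nonempty and no nonempty class is strictly above it. A maximal class is *wide* if one of its lists is not a singleton. Since lists only shrink, a class that has once been maximal never gains members.

**Probes.** At the start of a round, all $L_q$ are $\rho$-alive for some $\rho>k$. Initially $\rho=r(G)$. A *probe* is given by $q$, a set $Y\subseteq Q$, and successors $u_1,\dots,u_j$ with $0\le j\le k$. It starts from $M_0=cl_\rho(L_q)$. If $M_{i-1}(u_i)$ meets both $Y$ and its complement, put
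$$M_i=cl_{\rho-i}\big(M_{i-1}[u_i\mapsto M_{i-1}(u_i)\setminus Y]\big).$$
Otherwise put $M_i=M_{i-1}$.

By (†) and induction, $M_i$ is $(\rho-i)$-alive, and properly shrinking one of its lists leaves it $(\rho-i-1)$-alive. In particular the *result* $M_j$ is $(\rho-k)$-alive.

**Rounds.** Suppose the result of some probe differs from $L_q$ on at least an $\varepsilon$-fraction of some wide class. Then replace $L_q$ by this result, decrease $\rho$ by $k$, and start a new round.

Each such round removes an $\varepsilon$-fraction of a class that never gains members again. So there are at most $t(1+\varepsilon^{-1}\ln|S|)$ such rounds, and $\rho>k$ throughout. When the process stops, every probe changes less than an $\varepsilon$-fraction of every wide class.

**Choice of $U_s$.** Every wide class now has more than $1/\varepsilon$ members. Indeed, take a member $v$ and a $q$ with $|L_q(v)|\ge2$. A probe along $v$, with a set $Y$ that splits $L_q(v)$, changes this list.

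Draw $m$ members from each wide class, uniformly and independently. This gives a sequence $u_1,\dots,u_j$ with $j\le k$. Two draws coincide with probability at most $k^2\varepsilon/2\le1/4$.

For each of the at most $K$ pairs $(q,Y)$, run the probe along this sequence. The assignment $M_{i-1}$ is itself the result of a probe and does not depend on $u_i$. So $M_{i-1}(u_i)\ne L_q(u_i)$ has probability less than $\varepsilon$. The union of all these events has probability at most $kK\varepsilon\le1/2$.

Hence some sequence has distinct members and satisfies $M_{i-1}(u_i)=L_q(u_i)$ for all $q$, $Y$ and $i$. Let $U_s$ be its set of members.

Let $(e,Y)$ be a clause of $(s,q)$. The result $M_j$ of the probe for $(q,Y)$ is not dead. So $M_j(v)$, and hence $L_q(v)$, meets $Y$ for some $v\in e$. If $v=u_i$, then $L_q(v)\subseteq Y$, since otherwise step $i$ would have removed $Y$ from its list. This is condition 4(c).

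**Blocks.** Finally, give each successor in a non-maximal class the lists of some maximal class above it. These lists lie within its original ones, because the original profiles agree. The lists on $U_s$ do not change and the others only grow, so condition 4(c) persists.

Take the enlarged wide classes as wide blocks. Each remaining successor has only singleton lists and forms a rigid block. ∎

### 5.3 Deciding the existence of an obstruction

**Lemma 5.** *Given a polarized $\varphi$, it is decidable whether an obstruction exists, and whether an independent obstruction exists.*

*Proof.* Conditions 2–4 are local to one state. A *tile* is a triple $(Q^-,Q^+,X)$, where $Q^-,Q^+\subseteq Q$ and $X$ is a set of profiles, that can be realized at one state. This means that there are a label, a finite transition table, and an assignment of profiles to successors with image $X$, such that conditions 2–4 hold when $Q^-$ and $Q^+$ give the positions of that state in $Z^-$ and $Z^+$. For the second question we require the table to be independent.

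*The set of tiles is computable.* Identifying successors with equal profiles preserves conditions 2 and 3. Indeed, moves of the quotient lift to moves of the original, and the lists descend to the quotient.

At an environment state, identify all successors with equal profiles. At a system state, identify rigid successors with equal profiles, and merge wide blocks with equal profiles. In such a merge, identify all members outside $U_s$, and, for each $i\le m$, identify the $i$-th members in $U_s$ of the merged blocks. This preserves condition 4. So $(m+2)4^{m^2}$ successors suffice.

At a system state, the local conditions depend on the table only through the upward closures of its families of outcomes. It remains to decide which families on a given finite set of successors come from a finite table.

- For independent tables, the upward closures that arise are exactly the playable effectivity functions, and playability is a finite test (Pauly [22]; see [12] for the restriction to finite sets).
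- For arbitrary tables, introduce for each successor $v$ a relation $T_v$ of arity $|N|$, holding the decisions that lead to $v$. We must say that these relations are disjoint, and that for each $A$ the sets $\{v:\exists\bar y\,T_v(\bar x_A,\bar y)\}$, for $\bar x$ in their union, form the prescribed family. This is a sentence of the guarded fragment, which is decidable and has the finite model property [13].

*Assembling tiles.* Consider the following finite game. Builder picks a tile with $Q_0\subseteq Q^-$ and $Q_0\cap Q^+\neq\emptyset$. The opponent picks a profile in its set $X$. Builder then picks a tile whose sets $Q^-$ and $Q^+$ contain the respective ranges of the two relations in that profile, and so on.

Builder wins if all infinite paths through the successive $R$-relations are won by Pathfinder, and all those through the $L$-relations are won by Automaton. This condition is $\omega$-regular, so the game is decidable and finite memory suffices [5].

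An obstruction gives Builder a winning strategy. Conversely, a finite-memory winning strategy gives an obstruction. Fix one realization of each tile, and take as states the reachable configurations of the strategy, each paired with the name of the successor through which it is entered. ∎

*Proof of Theorem 3.* Use Lemma 5 to decide whether an obstruction exists. If one does, $\mathrm{MC}(\varphi)$ is coNP-complete by Theorem 1 and Lemma 3.

If none does, Lemmas 2 and 4 show that, for every $G$, we have $G\not\models^r\varphi$ iff Automaton wins $\Gamma_{r(G)}(G)$ from some initial position. Lemma 2 then gives the time bounds.

For cooperative $\varphi$, the same argument applies within the class of independent structures. ∎

## 6 Formulas of intermediate complexity

The *monotone duality* problem DUAL takes two families $\mathcal F,\mathcal G$ of subsets of a finite set $X$. It asks whether, for every $X'\subseteq X$, exactly one of the following holds:

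- $X'$ contains a member of $\mathcal F$;
- $X\setminus X'$ contains a member of $\mathcal G$.

Fredman and Khachiyan [10] solved DUAL in time $n^{o(\log n)}$, so it is not coNP-hard unless ETH fails. Kobayashi, Kurita and Wasa [17] showed that it is not in PTIME unless ETH fails.

Let $A=\{1,env\}$, $\theta=\langle\!\langle A\rangle\!\rangle\mathsf Xp$ and $\theta'=\langle\!\langle2\rangle\!\rangle\mathsf X\neg p$. Define
$$\varphi_1=\langle\!\langle A\rangle\!\rangle\mathsf X\theta\leftrightarrow\neg\langle\!\langle A\rangle\!\rangle\mathsf X\neg\theta,\qquad\qquad\varphi_2=\langle\!\langle A\rangle\!\rangle\mathsf X\theta\vee\langle\!\langle2\rangle\!\rangle\mathsf X\theta' .$$
The only coalition in $\varphi_1$ is proper, but $\varphi_1$ is not polarized. The formula $\varphi_2$ is strictly polarized but not cooperative. With two system agents, it says that the two-step game with objective $\mathsf{XX}p$ is determined.

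**Theorem 4.** *The problems $\mathrm{MC}(\varphi_1)$, $\mathrm{MC}^{ind}(\varphi_1)$ and $\mathrm{MC}^{ind}(\varphi_2)$ are polynomial-time many-one equivalent to DUAL. Under ETH, they are therefore neither in PTIME nor coNP-hard.*

*Proof.* **Reductions to DUAL.** Call a successor of $s_0$ *free* if it is an environment state with both a successor labelled $p$ and one not labelled $p$. At a free child of the root, exactly one of $\theta,\theta'$ holds, and the environment chooses which, independently for each child. At any other child, both truth values are fixed. In an independent structure they are never both true, because each $A$-outcome meets each $\{2\}$-outcome.

If $s_0$ is an environment state, only the set of pairs of truth values at the retained children matters. So it suffices to retain at most four children, and we can decide the instance directly.

Otherwise let $X$ be the set of free successors. For a coalition $B$ and $\xi\in\{\theta,\neg\theta,\theta'\}$, put
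$$\mathcal F(B,\xi)=\{e\cap X:\ e\text{ is a }B\text{-outcome at }s_0\text{ and }\xi\text{ holds throughout }e\setminus X\}.$$
Read $X'$ as the set of free children satisfying $\theta$. Then $G\models^r\varphi_1$ iff $\mathcal F(A,\theta)$ and $\mathcal F(A,\neg\theta)$ are dual.

On independent structures, the two disjuncts of $\varphi_2$ exclude each other. So $G\models^r\varphi_2$ iff $\mathcal F(A,\theta)$ and $\mathcal F(\{2\},\theta')$ are dual.

**Reductions from DUAL.** Make each $x\in X$ an environment state whose successors are a sink $z_1$ labelled $p$ and an unlabelled sink $z_0$.

For $\varphi_1$, agent 1 chooses at the root one of the sets $f\cup\{z_1\}$ with $f\in\mathcal F$, one of the sets $g\cup\{z_0\}$ with $g\in\mathcal G$, or the set $\{z_0,z_1\}$. Agent 2 chooses a number at most $|X|+2$, which selects an element modulo the size of the chosen set. This structure is independent, and its two families are $\mathcal F$ and $\mathcal G$.

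For $\varphi_2$, first discard the non-minimal members of both families. The instance is easily decided if a family is empty, or if some $f\in\mathcal F$ and $g\in\mathcal G$ are disjoint. Otherwise let agents 1 and 2 choose $f$ and $g$, leading to a fixed element of $f\cap g$.

Suppose the families are dual, and let $x\in f$. Then $f\setminus\{x\}$ contains no member of $\mathcal F$, so it is disjoint from some $g$, and $f\cap g=\{x\}$. Thus the outcome of the action $f$ is $f$ itself, and symmetrically for $g$.

So if some outcome differs from its action, we output a fixed negative instance. Otherwise the two families of the structure are $\mathcal F$ and $\mathcal G$, and we output the structure. ∎

## 7 Conclusion

With actions as part of the input, the program complexity of ATL and ATL\* module checking is coNP-complete. The polynomial bound known for CTL\* survives for turn-based systems and for bounded sets of actions, so the additional cost comes from concurrent choices among many actions.

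For polarized formulas, the cost can be determined from the specification alone. Either one relaxed game decides all instances, or any instance on which it errs yields a hardness proof. On independent structures, we proved this for the formulas that are also cooperative.

Two questions remain open. We do not know whether the quasi-polynomial bound in Theorem 3 can be made polynomial. We also have not classified the formulas outside its hypotheses. By Theorem 4, under ETH any such classification needs a case strictly between PTIME and coNP-completeness.
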